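# FINITE LENGTH OF PROX-ITERATIONS FOR WEAKLY COERCIVE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the prox-regularization of the problem $\min\{\frac12a(u,u)+j(u)\}$ in a Hilbert space, where $a$ is a continuous, symmetric, non-negative form and $j$ is proper, convex and lower semicontinuous. The prox-term is fixed. It may act on a subspace or in a weaker norm, provided that it makes the form coercive. If $a$ is weakly coercive, i.e. coercive modulo a finite dimensional kernel, then the iterates have finite length for every solvable problem. The length is at most a constant, independent of $j$, times the sum of the initial distance to the solution set and the errors of the steps. If $a$ is not weakly coercive, there is a solvable problem whose exact iterates do not converge in norm.

In the weakly coercive case we deduce convergence under small, non-summable relative errors. We also prove finite length for the gradient flows of convex functionals which attain their minimum and satisfy a Gårding inequality with compact embedding. No Łojasiewicz inequality is assumed.

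*Keywords:* prox-regularization, weakly coercive variational inequalities, finite length, self-contracted curves, relative errors, contact problems

*MSC 2020:* 49J40, 47J25, 65K15, 35K86, 74M15

## 1. Introduction

The prox-method goes back to Martinet [17] and Rockafellar [18]. For a solvable convex problem in a Hilbert space, its iterates converge weakly if the errors of the steps are summable. Norm convergence may fail. This was shown by Baillon [2] for gradient flows and by Güler [12] for the prox-method; see also Hundal [13] and Bauschke et al. [3]. Solodov/Svaiter [20] admit a constant relative error by adding a correction step, which cannot be omitted in general (Gárciga Otero/Iusem/Svaiter [11]).

Kaplan/Tichatschke [15] coupled the prox-method with a successive discretization of weakly coercive elliptic variational inequalities. They placed the usual prox-term, regularization on the kernel and regularization in a weak norm in one scheme, and obtained strong convergence for contact and friction problems under summability conditions. Their work suggests two questions. For which forms does this scheme converge strongly, whatever the constraints? How stable is it for these forms?

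The answer involves the *length* $\sum\|u^{k+1}-u^k\|$ of the iteration. The question of finite length for convex gradient flows is among the open problems of Brezis [5, p. 167]; cf. Bolte/Daniilidis/Ley/Mazet [4, Sect. 4.1]. Three kinds of sufficient conditions are known. The first is that the solution set has an interior point [5], with a partial extension to codimension one in [4]. The second is a Łojasiewicz inequality, which Simon [19] established for analytic elliptic functionals and which also permits relative errors (Attouch/Bolte/Svaiter [1]). The third is finite dimension of the space (Manselli/Pucci [16], Daniilidis/Ley/Sabourau [8], Daniilidis/David/Durand-Cartagena/Lemenant [6]). The last approach has been extended to finite dimensional normed spaces by Stepanov/Teplitskaya [21], and to a class of doubling metric spaces by Zolotov [22] and Durand-Cartagena/Tyson [9].

These conditions do not cover weakly coercive variational inequalities. There the space has infinite dimension and the solution set has finite dimension. Moreover, even the Kurdyka–Łojasiewicz inequality can fail for a convex function on a two-dimensional kernel [4].

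We prove that weak coercivity alone is enough. If $T$ is the prox-mapping of a weakly coercive problem with solution set $U^\star\ne\emptyset$, then *every* finite sequence satisfies

$$\sum_{k<N}\|u^{k+1}-u^k\|\le 2C\Big(\operatorname{dist}(u^0,U^\star)+\sum_{k<N}\|u^{k+1}-Tu^k\|\Big).\tag{1.1}$$

The constant does not depend on the constraints, the load or the non-smooth term (Theorem 3.3). For linear operators such an estimate is known as $\ell^1$-maximal regularity (Kalton/Portal [14]). Conversely, every form which is not weakly coercive occurs in a solvable problem whose iterates do not converge in norm (Theorem 4.1). So strong convergence for all solvable problems with a given form already implies finite length for all of them.

The proof applies to a larger class of convex functionals, which we call of Fredholm type. For these we obtain a convex counterpart of Simon's theorem: relatively compact gradient trajectories, taken with respect to any continuous Riemannian metric, converge and have finite length (Theorem 6.2).

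Our geometric lemma adapts the width argument of [16] and [6], in the version with finitely many directions due to Daniilidis/Deville/Durand-Cartagena [7]. To use it in infinite dimension, we add to the iterates a coordinate which records the errors and the variation of the residual. The secant directions of the resulting sequence lie close to a compact set.

## 2. Prox-regularization and weak coercivity

Let $V$ and $H$ be real Hilbert spaces, and let $(\cdot,\cdot)$ and $|\cdot|$ be the scalar product and the norm of $H$. We consider the problem

$$\min\{J(u):\ u\in V\},\qquad J(u)=\tfrac12a(u,u)+j(u),\tag{2.1}$$

with solution set $U^\star$.

**Assumption 2.1.**

(i) $a$ is a continuous, symmetric, non-negative bilinear form on $V$;

(ii) $j\colon V\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc);

(iii) $B\colon V\to H$ is linear and bounded, and $\|u\|^2=a(u,u)+|Bu|^2$ defines an equivalent norm on $V$.

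This assumption is in force in Sections 2–5, and $V$ carries the norm $\|\cdot\|$. The load and the indicator function of the feasible set are included in $j$.

**Definition 2.2.** The form $a$ is *weakly coercive* if its kernel $R=\{u: a(u,u)=0\}$ is finite dimensional and, for some $\kappa>0$,

$$\operatorname{dist}(u,R)^2\le\kappa\,a(u,u)\quad\text{for all }u\in V.\tag{2.2}$$

It suffices that $a$ be coercive on a closed subspace $W$ of finite codimension. Indeed, $V$ is then the direct sum of $W$ and its finite dimensional $a$-orthogonal complement, which contains $R$, and (2.2) holds on both summands.

### 2.1. The general scheme

The prox-mapping is

$$Tu=\arg\min\{J(v)+\tfrac12|Bv-Bu|^2:\ v\in V\}.\tag{2.3}$$

Its fixed points are exactly the solutions of (2.1). The three variants in [15] arise when $B$ is a multiple of the identity, of a projector onto the kernel, or of an embedding into a space with a weaker norm.

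The minimizer of $\frac12\|v\|^2+j(v)-\ell(v)$ depends on $\ell\in V'$ with Lipschitz constant 1. Taking $\ell=(Bu,B\,\cdot)$, we find

$$\|Tu-Tv\|\le|Bu-Bv|\le\|u-v\|.\tag{2.4}$$

For the same reason, if $w$ minimizes the functional in (2.3) after some $\ell\in V'$ has been subtracted, then

$$\|w-Tu\|\le\|\ell\|_{V'}.\tag{2.5}$$

### 2.2. Functionals of Fredholm type

A *cone* is a non-empty set, not necessarily convex, which is invariant under multiplication by non-negative numbers. We call it *locally compact* if its bounded subsets are relatively compact.

**Definition 2.3.** A proper, convex, lsc functional $\Phi$ on $H$ is *of Fredholm type* if there are a locally compact cone $\mathcal C\subset H$ and numbers $M(\varepsilon)\ge0$ such that

$$\operatorname{dist}(x-y,\mathcal C)\le\varepsilon|x-y|+M(\varepsilon)|\xi-\eta|\tag{2.6}$$

for all $\varepsilon>0$, $\xi\in\partial\Phi(x)$ and $\eta\in\partial\Phi(y)$.

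For a quadratic functional this means, by Weyl's criterion, that the associated self-adjoint operator is Fredholm.

*Example 2.4.* Let $W$ be a Banach space, compactly embedded in $H$, which contains the domain of $\partial\Phi$. Suppose that the Gårding inequality

$$(\xi-\eta,x-y)+\lambda|x-y|^2\ge\alpha\|x-y\|_W^2,\qquad \xi\in\partial\Phi(x),\ \eta\in\partial\Phi(y),$$

holds with some $\alpha,\lambda>0$. Then either $|x-y|\le|\xi-\eta|$, or $x-y$ lies in the locally compact cone $\{z\in W:\alpha\|z\|_W^2\le(1+\lambda)|z|^2\}$. Hence $\Phi$ is of Fredholm type with $M\equiv1$.

Throughout, $P=(I+\partial\Phi)^{-1}$ denotes the ordinary prox-mapping of $\Phi$.

**Lemma 2.5.** *The functional $\Phi(x)=\inf\{J(v):Bv=x\}$ is proper, convex and lsc on $H$, and $BT=PB$. If $a$ is weakly coercive, then $\Phi$ is of Fredholm type with $\mathcal C=BR$ and $M(\varepsilon)=\kappa/(4\varepsilon)$.*

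*Proof.* Convexity is clear. The functional $J(v)+\frac12|Bv|^2=\frac12\|v\|^2+j(v)$ is coercive and weakly lsc. Thus the infimum is attained whenever it is below $+\infty$, and $\Phi$ is proper. If $x_n\to x$ and $\Phi(x_n)\le c$, the corresponding minimizers are bounded, and a weak cluster point gives $\Phi(x)\le c$. Minimizing in (2.3) first over the sets $\{Bv=x\}$ yields $BT=PB$.

Let $\xi\in\partial\Phi(x)$ and $\eta\in\partial\Phi(y)$, and let $v,w$ attain the infima defining $\Phi(x),\Phi(y)$. Then $(\xi,B\,\cdot)\in\partial J(v)$ and $(\eta,B\,\cdot)\in\partial J(w)$. Monotonicity of $\partial j$ gives $a(v-w,v-w)\le(\xi-\eta,x-y)$. By (2.2),

$$\operatorname{dist}(x-y,BR)\le\operatorname{dist}(v-w,R)\le\big(\kappa|\xi-\eta|\,|x-y|\big)^{1/2},$$

and (2.6) follows from Young's inequality. □

## 3. Length estimates

### 3.1. Self-contracted sequences

Following [8], a sequence $z_0,\dots,z_N$ in a Hilbert space is called *self-contracted* if $|z_{k+1}-z_l|\le|z_k-z_l|$ for all $k<l$. For $k\le i\le l$ we then have $|z_i-z_l|\le|z_k-z_l|$, that is, $2(z_i-z_k,z_l-z_k)\ge|z_i-z_k|^2$. Consequently

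$$(z_i-z_k,z_l-z_k)\ge0,\qquad |z_l-z_k|\ge\tfrac12|z_{k+1}-z_k|\qquad(i,l>k).\tag{3.1}$$

**Lemma 3.1.** *Let $\mathcal C$ be a locally compact cone in a Hilbert space. There are $\varepsilon>0$ and $C_0\ge1$, depending only on the covering numbers of $S=\{c\in\mathcal C:|c|\le2\}$, with the following property. Let $z_0,\dots,z_N$ be self-contracted, and let $\mathcal I$ be the set of all $k<N$ such that*

$$\operatorname{dist}(z_l-z_k,\mathcal C)\le\varepsilon|z_l-z_k|\quad\text{for all }l>k.$$

*Then $\sum_{k\in\mathcal I}|z_{k+1}-z_k|\le C_0|z_N-z_0|$.*

*Proof.* Cover $S$ by $n$ balls of radius $\frac14$ and put $\varepsilon=1/(12n)$. Let $F\subset S$ be a finite $\varepsilon$-net of $S$. Let $\Theta$ be the finite set of sums of at most $n$ elements of $F$, repetitions allowed.

Fix $k\in\mathcal I$ with $z_{k+1}\ne z_k$. By (3.1), the unit vectors $s_l=(z_l-z_k)/|z_l-z_k|$, $l>k$, are defined and have pairwise non-negative scalar products. Each is within $2\varepsilon$ of a point of $S$. Hence they are covered by the $n$ concentric balls of radius $\frac12$.

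From each of these balls which contains some $s_l$, select one such vector, and let $w$ be the sum of the selected vectors. Every $s_l$ is within distance 1 of a summand, so $(w,s_l)\ge\frac12$. Replace each summand by a point of $F$ at distance at most $3\varepsilon$. This gives $\vartheta\in\Theta$ with $|\vartheta-w|\le\frac14$, and therefore

$$(\vartheta,z_l-z_k)\ge\tfrac14|z_l-z_k|\ge\tfrac18|z_{k+1}-z_k|\quad\text{for all }l>k.\tag{3.2}$$

For every $\vartheta\in\Theta$ the numbers $m_\vartheta(k)=\min_{l\ge k}(\vartheta,z_l)$ are non-decreasing in $k$, and

$$m_\vartheta(N)-m_\vartheta(0)\le|\vartheta|\max_l|z_N-z_l|\le2n|z_N-z_0|.$$

By (3.2), for each $k\in\mathcal I$ some $m_\vartheta$ grows by at least $\frac18|z_{k+1}-z_k|$ from $k$ to $k+1$. The statement follows with $C_0=16n\,\#\Theta$. □

### 3.2. The estimate for functionals of Fredholm type

**Theorem 3.2.** *Let $\Phi$ be of Fredholm type. Then all $x_0,\dots,x_N\in H$ satisfy*

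$$\sum_{k<N}|x_{k+1}-x_k|\le C_1\Big(|x_N-x_0|+\sum_{k<N}|x_{k+1}-Px_k|\Big).\tag{3.3}$$

*The constant $C_1$ depends only on the function $M$ and on the covering numbers of $\{c\in\mathcal C:|c|\le2\}$.*

*Proof.* Let $N\ge1$ and put

$$d_k=|x_{k+1}-x_k|,\quad e_k=|x_{k+1}-Px_k|,\quad \xi_k=x_k-Px_k,\quad g_k=|\xi_k|.$$

Then $\xi_k\in\partial\Phi(Px_k)$, and $g_k\le d_k+e_k$ for $k<N$. Denote by $L_{kl}$ and $E_{kl}$ the sums of $d_i$ and $e_i$ over $k\le i<l$. Write $L=L_{0N}$, $E=E_{0N}$ and $D=|x_N-x_0|$. Monotonicity of $\partial\Phi$ gives

$$|Px-Py|^2+|(x-Px)-(y-Py)|^2\le|x-y|^2.\tag{3.4}$$

*Step 1. Deviation from self-contractedness.* Let $k<l$ and $y=P^{l-k}x_k$. By (3.4), $|y-x_l|\le E_{kl}$. Since $\Phi(y)\le\Phi(Px_k)$, the subgradient inequality yields

$$(\xi_k,y-Px_k)\le0.\tag{3.5}$$

Equivalently, $g_k^2\le(\xi_k,x_k-y)$. For $k=0$ and $l=N$ this shows that

$$g_0\le D+E.\tag{3.6}$$

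Now consider the identity

$$|x_{k+1}-x_l|^2-|x_k-x_l|^2=(x_k-x_{k+1},\,2x_l-x_k-x_{k+1}).$$

Replacing the first factor by $\xi_k$ changes the product by at most $2e_kL_{kl}$. Replacing then the second factor by $2y-x_k-Px_k$ changes it by at most $3g_kE_{kl}$. The resulting product equals $2(\xi_k,y-Px_k)-g_k^2$, which is non-positive by (3.5). Hence

$$|x_{k+1}-x_l|^2-|x_k-x_l|^2\le2e_kL_{kl}+3(d_k+e_k)E_{kl}.\tag{3.7}$$

*Step 2. An additional coordinate.* Take $\varepsilon$ and $C_0$ from Lemma 3.1 for the cone $\mathcal C\times\mathbb R$ in $H\times\mathbb R$. Put $\delta=1/(4C_0)$ and $M'=2(M(\varepsilon/2)+1)/\varepsilon$. Define $z_k=(x_k,\sigma_k)$ by

$$\sigma_0=0,\qquad\sigma_{k+1}-\sigma_k=\delta d_k+3e_k/\delta+M'|\xi_{k+1}-\xi_k|.$$

For $k<l$ we have

$$\begin{aligned}(\sigma_l-\sigma_k)^2-(\sigma_l-\sigma_{k+1})^2&\ge(\sigma_{k+1}-\sigma_k)(\sigma_l-\sigma_k)\\&\ge(\delta d_k+3e_k/\delta)(\delta L_{kl}+3E_{kl}/\delta)\\&\ge3e_kL_{kl}+3(d_k+e_k)E_{kl}.\end{aligned}$$

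In view of (3.7), the sequence $\{z_k\}$ is self-contracted.

Next, $x_l-x_k=(Px_l-Px_k)+(\xi_l-\xi_k)$. Applying (2.6) at the points $Px_l$ and $Px_k$, we obtain

$$\begin{aligned}\operatorname{dist}(z_l-z_k,\mathcal C\times\mathbb R)&\le\tfrac\varepsilon2|x_l-x_k|+\big(M(\varepsilon/2)+1\big)|\xi_l-\xi_k|\\&\le\tfrac\varepsilon2\big(|x_l-x_k|+\sigma_l-\sigma_k\big)\le\varepsilon|z_l-z_k|.\end{aligned}$$

So every $k<N$ belongs to $\mathcal I$. With $\Xi=\sum_{k<N}|\xi_{k+1}-\xi_k|$, Lemma 3.1 gives

$$L\le C_0(D+\sigma_N)=C_0D+\tfrac14L+12C_0^2E+C_0M'\,\Xi.\tag{3.8}$$

*Step 3. Variation of the residual.* Let $\xi_k'=Px_k-P^2x_k$ and $g_k'=|\xi_k'|$. We use (3.4) for the pairs $x_k,Px_k$ and $x_{k+1},Px_k$ and get

$$|\xi_k-\xi_k'|^2\le g_k^2-g_k'^2\le2g_k(g_k-g_k'),\qquad|\xi_{k+1}-\xi_k'|\le e_k.$$

In particular, $0\le g_k-g_k'\le g_k-g_{k+1}+e_k$. By (3.6), these differences have sum at most $D+2E$. The Cauchy–Schwarz inequality now gives

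$$\Xi\le E+\big(2(L+E)(D+2E)\big)^{1/2}.$$

Therefore

$$C_0M'\,\Xi\le C_0M'E+\tfrac14(L+E)+2C_0^2M'^2(D+2E).$$

Inserting this into (3.8) and absorbing $\frac12L$ proves (3.3). □

### 3.3. The estimate for the general scheme

**Theorem 3.3.** *Let $a$ be weakly coercive. There is a constant $C$, depending only on $\dim R$ and $\kappa$, such that for every $j$ and all $u^0,\dots,u^N\in V$*

$$\sum_{k<N}\|u^{k+1}-u^k\|\le C\Big(\|u^N-u^0\|+\sum_{k<N}\|u^{k+1}-Tu^k\|\Big).\tag{3.9}$$

*If $U^\star\neq\emptyset$, then* (1.1) *holds.*

*Proof.* Put $D=\|u^N-u^0\|$ and $E=\sum_{k<N}\|u^{k+1}-Tu^k\|$. By Lemma 2.5, Theorem 3.2 applies to $x_k=Bu^k$ and gives $\sum|x_{k+1}-x_k|\le C_1(D+E)$, where $C_1$ depends only on $\dim R$ and $\kappa$. By (2.4),

$$L':=\sum_{k=1}^{N-1}\|u^{k+1}-u^k\|\le2E+\sum_{k=1}^{N-1}|x_k-x_{k-1}|\le2E+C_1(D+E).$$

The first step satisfies $\|u^1-u^0\|\le L'+D$. Thus (3.9) holds with $C=2C_1+4$.

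For $u^\star\in U^\star$, (2.4) implies $\|u^N-u^\star\|\le\|u^0-u^\star\|+E$. Hence $D\le2\operatorname{dist}(u^0,U^\star)+E$, which gives (1.1). □

## 4. Divergence in the absence of weak coercivity

The following construction uses Hundal's curve [13] and, like Baillon's example [2], a succession of slow rotations. We arrange it so that it survives the addition of the given form $a$, which may be positive definite.

**Theorem 4.1.** *Suppose that $a$ is not weakly coercive. Then there are a Lipschitz continuous, convex functional $j\ge0$ with $j(0)=0$ and a point $u^0$ such that $\{T^ku^0\}$ does not converge in norm, although $0\in U^\star$.*

*Proof. Step 1. A polygon.* Let $b_1,b_2,\dots$ be an orthonormal sequence in a Hilbert space. Divide the $m$-th of the arcs

$$b_m\cos t+b_{m+1}\sin t,\qquad0\le t\le\pi/2,$$

into $2^{m+2}$ equal parts, and list all division points in their order as $p_0=b_1,p_1,p_2,\dots$. Let $t_n$ be the angle between $p_{n-1}$ and $p_n$. Let $\nu_n$ be the forward unit tangent, at $p_n$, of the arc from $p_{n-1}$ to $p_n$. Then

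$$p_{n-1}=p_n\cos t_n-\nu_n\sin t_n,\qquad(\nu_n,p_n)=0,\qquad(\nu_n,p_l)\ge0\quad(l\ge n).\tag{4.1}$$

To check the last relation, write $\nu_n=-b_m\sin t+b_{m+1}\cos t$. On the $m$-th arc the scalar product is $\sin(s-t)$ with $t\le s\le\pi/2$. Points of later arcs have no $b_m$-component and a non-negative $b_{m+1}$-component.

Put $\rho_n=\prod_{i\le n}\cos t_i$ and $z_n=\rho_np_n$. Since $\frac12\sum t_n^2=\pi^2/32$, we have $\frac12\le\rho_n\le1$. By (4.1), $z_n-z_{n-1}=\lambda_n\nu_n$ with $\lambda_n=\rho_{n-1}\sin t_n>0$.

*Step 2. A functional.* Choose positive integers $N_1,N_2,\dots$ successively so that $\alpha_n=\lambda_n/N_n$ satisfies $\alpha_n(N_1+\dots+N_{n-1})\le2^{-n}$. Then

$$\sum_n\alpha_n<\infty,\qquad\sum_nN_n\sum_{l>n}\alpha_l<\infty.\tag{4.2}$$

The functional $\psi(x)=\sum_n\alpha_n\max\{0,-(\nu_n,x)\}$ is convex and Lipschitz continuous.

Let $y_0,y_1,\dots$ run through the polygon $z_0,z_1,\dots$, covering its $n$-th side in $N_n$ equal steps $\alpha_n\nu_n$. Suppose that the step from $y_k$ to $y_{k+1}$ lies on the $n$-th side. By (4.1), $(\nu_l,y_{k+1})\ge0$ for $l<n$, and $(\nu_n,y_{k+1})\le0$. So at $y_{k+1}$ the first $n-1$ terms of $\psi$ have the subgradient $0$, and the $n$-th has the subgradient $-\alpha_n\nu_n$. Consequently there is $r_k$ with

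$$y_k-y_{k+1}+r_k\in\partial\psi(y_{k+1}),\qquad|r_k|\le\sum_{l>n}\alpha_l.\tag{4.3}$$

By (4.2), $\sum|r_k|<\infty$. Each $b_m$ occurs in only finitely many $y_k$, say in $K_m$ of them, with coefficients in $[0,1]$. The numbers $K_m$ do not depend on the choice of the orthonormal sequence.

*Step 3. Transfer to $V$.* The form $a$ is not coercive on any closed subspace of finite codimension. Each such subspace therefore contains vectors $w$ with $|Bw|=1$ and $a(w,w)$ arbitrarily small. Hence we can successively choose $w_m\in V$ such that the vectors $Bw_m$ are orthonormal and

$$a(w_m,w_m)^{1/2}\le2^{-m}/K_m.$$

Perform Steps 1 and 2 in $H$ with $b_m=Bw_m$, and put

$$j(v)=\psi(Bv),\qquad v^k=\sum_m(y_k,b_m)w_m.$$

Then $Bv^k=y_k$ and $\sum_ka(v^k,v^k)^{1/2}\le1$. By (4.3), $v^{k+1}$ minimizes

$$J(v)+\tfrac12|Bv-Bv^k|^2-a(v^{k+1},v)-(r_k,Bv).$$

Thus (2.5) gives $\|v^{k+1}-Tv^k\|\le a(v^{k+1},v^{k+1})^{1/2}+|r_k|$, and these numbers are summable.

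Choose $k_0$ so that their sum over $k\ge k_0$ is at most $\frac14$, and let $u^0=v^{k_0}$. By (2.4), $\|T^iu^0-v^{k_0+i}\|\le\frac14$ for all $i$. For each $m$, the sequence $\{y_k\}$ contains a point $\rho b_m$ with $\rho\ge\frac12$. The corresponding $v^k$ have mutual distances at least $1/\sqrt2>\frac12$. So $\{T^iu^0\}$ is not a Cauchy sequence. □

**Theorem 4.2.** *Let $a$ and $B$ satisfy Assumption* 2.1, *and let $j$ range over all proper, convex, lsc functionals. The following statements are equivalent:*

(i) *$a$ is weakly coercive;*

(ii) *inequality* (3.9) *holds with a constant independent of $j$;*

(iii) *whenever $U^\star\ne\emptyset$, all sequences $\{T^ku^0\}$ have finite length;*

(iv) *whenever $U^\star\ne\emptyset$, all sequences $\{T^ku^0\}$ converge in norm.*

*Proof.* Theorem 3.3 gives (i) ⇒ (ii), and the end of its proof gives (ii) ⇒ (iii). The implication (iii) ⇒ (iv) is obvious, and (iv) ⇒ (i) is Theorem 4.1. □

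The implication (i) ⇒ (iv) by itself is classical; cf. [15, Remark 4.3].

## 5. Application to elliptic variational inequalities

### 5.1. Relative errors and multi-step regularization

In this subsection $a$ is weakly coercive, $U^\star\neq\emptyset$, and $C$ is the constant of Theorem 3.3.

**Corollary 5.1.** *Suppose that*

$$\|u^{k+1}-Tu^k\|\le\theta_k\|u^{k+1}-u^k\|+\varepsilon_k,\qquad\limsup\theta_k<\frac1{2C},\qquad\sum\varepsilon_k<\infty,$$

*with $\theta_k,\varepsilon_k\ge0$. Then $\{u^k\}$ has finite length and converges in norm to a solution of* (2.1).

*Proof.* Apply (1.1) from a sufficiently large index on and absorb the terms containing $\theta_k$. The length is finite, so the errors tend to 0 and the limit is a fixed point of $T$. □

Thus any null sequence $\{\theta_k\}$ may replace the summable sequence in Rockafellar's relative criterion [18]. By (2.5), the corollary also covers prox-terms $\frac12m_k(v-u^k,v-u^k)$ given by symmetric forms with $|m_k(v,w)-(Bv,Bw)|\le\theta_k\|v\|\|w\|$. These forms need not converge.

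We turn to multi-step regularization. Let $u^{1,0}$, $\delta_i>0$ and $\eta_i\ge0$ be given. On the $i$-th level, points $u^{i,1},u^{i,2},\dots$ are computed with

$$\|u^{i,s}-Tu^{i,s-1}\|\le\eta_i.\tag{5.1}$$

The level ends at the first index $s=s(i)$ for which $|Bu^{i,s}-Bu^{i,s-1}|\le\delta_i$. Here $\eta_i$ bounds the combined effect of discretization, smoothing and inexact solution on a *coercive* auxiliary problem. This differs from the hypotheses in [15], which concern the approximation of $U^\star$.

**Theorem 5.2.** *Let $\eta_i\le\delta_i/(4C)$ for all $i$, and assume one of the following:*

(a) *$u^{i+1,0}=u^{i,s(i)}$, as in* [15], *and $E:=\sum\eta_i<\infty$;*

(b) *$u^{i+1,0}=u^{i,s(i)-1}$ and $\delta_i\to0$; in this case put $E=0$.*

*Then all $s(i)$ are finite, the points $u^{i,s}$ with $1\le s\le s(i)$ converge in norm to a solution of* (2.1), *and*

$$\sum_i(s(i)-1)\,\delta_i\le4C\big(\operatorname{dist}(u^{1,0},U^\star)+E\big).\tag{5.2}$$

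*Proof.* List the centres $u^{i,s-1}$ in their order of occurrence, omitting in case (b) the repetition at each change of level. A step with $s<s(i)$ is longer than $\delta_i$, so its error is at most $1/(4C)$ times its length. The other steps occur only in case (a), and their errors have sum at most $E$.

By (1.1), the length $L$ of any finite initial part of the list satisfies

$$L\le2C\big(\operatorname{dist}(u^{1,0},U^\star)+E\big)+\tfrac12L.$$

This proves $s(i)<\infty$ and (5.2), and shows that the centres converge to some $u$. By (5.1) and $\eta_i\to0$, the points $u^{i,s}$, $s\ge1$, converge to $u^\star=Tu$. In case (a) we have $u^\star=u$. In case (b) the stopping test gives $Bu^\star=Bu$. In both cases $Tu^\star=Tu=u^\star$ by (2.4). □

In variant (b) the last step of each level is repeated on the next one. No series has to converge, and the discretization may be refined arbitrarily slowly.

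### 5.2. Contact problems and problems with given friction

Consider finitely many elastic bodies occupying bounded Lipschitz domains in $\mathbb R^2$ or $\mathbb R^3$. Let $V$ be a closed subspace of the product of their $H^1$-spaces of displacements, and let

$$a(u,v)=\int_\Omega a_{klpm}\varepsilon_{kl}(u)\varepsilon_{pm}(v)\,\mathrm d\Omega$$

with bounded, measurable, symmetric and uniformly elliptic coefficients. By Korn's second inequality [10] and the compact embedding into $L_2$, the form is coercive on a closed subspace of finite codimension. Hence it is weakly coercive, and $R$ consists of rigid displacements. Assumption 2.1(iii) holds for every bounded $B$ which is injective on $R$.

Loads, non-penetration conditions and given friction enter only through $j$. So Theorem 3.3 and Section 5.1 apply to both model problems of [15], whenever they are solvable, and to all three kinds of regularization. The restriction to a closed convex set of finite element functions in $V$ and the smoothing of the friction term also change only $j$. Therefore (1.1) holds for all solvable discrete problems with one constant, independent of the mesh, the load and the friction bound.

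Uniqueness for the friction problem of Duvaut/Lions [10] is left open in [15, Sect. 4.3]. It can fail, even under their strict condition for solvability.

*Example 5.3.* Let $\Omega=(-2,2)^2$ be homogeneous and isotropic. Let $\Gamma_c$ consist of the middle halves of the four sides, with prescribed normal stress $-1$ and friction bound $1$. The energy is

$$J(v)=\tfrac12a(v,v)-\ell(v)+\int_{\Gamma_c}|v_t|\,\mathrm d\Gamma,$$

where $v_t$ is the tangential part of $v$ and $\ell$ is the work of the given forces.

Put $q=(0,\pm1)$ on the segments with $x_1=\pm2$, and $q=0$ on the horizontal segments. Choose a smooth $u$ with the Cauchy data $u=q$ and $\sigma(u)\nu=-\nu-q$ on $\Gamma_c$, where $\sigma(u)$ is the stress and $\nu$ the outward normal. Take $-\operatorname{div}\sigma(u)$ as the volume force and $\sigma(u)\nu$ as the surface force outside $\Gamma_c$. Green's formula gives $\ell(v)=a(u,v)+\int_{\Gamma_c}q\cdot v$, hence

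$$J(v)=\tfrac12a(v-u,v-u)+\int_{\Gamma_c}(|v_t|-q\cdot v)\,\mathrm d\Gamma-\tfrac12a(u,u).$$

So all functions $u+(0,\tau)$ with $|\tau|\le1$ are solutions.

Nevertheless, $|\ell(y)|<\int_{\Gamma_c}|y_t|$ for every rigid displacement $y\ne0$. This is clear unless $y_t$ vanishes on both horizontal segments. In that case $y$ is a vertical translation, and $\ell(y)=0$.

## 6. Application to parabolic variational inequalities

Regularization in a weak norm is the implicit Euler method for a parabolic problem. Let $\Phi$ be proper, convex and lsc on $H$, and consider

$$x'+\partial\Phi(x)\ni f,\qquad x(0)=x_0\in\operatorname{dom}\Phi,\tag{6.1}$$

with $f\in L_{2,\rm loc}([0,\infty);H)$. We use the following facts from [5, Chap. III]. There is a unique solution $x\in H^1_{\rm loc}([0,\infty);H)$. The function $\Phi\circ x$ is locally absolutely continuous with derivative $(\xi,x')$, where $\xi=f-x'$. For $f=0$, the right derivative of $x$ exists at every $t>0$, and its norm is non-increasing.

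**Theorem 6.1.** *Let $\Phi$ be of Fredholm type and have a minimizer $x^\star$. Denote by $l_k$ and $\varphi_k$ the norms of $x'$ and $f$ in $L_2(k,k+1;H)$. Then, for all $N$,*

$$\int_0^N|x'|\,\mathrm dt\le\sum_{k<N}l_k\le C_2\Big(|x_0-x^\star|+\big(\Phi(x_0)-\Phi(x^\star)\big)^{1/2}+\sum_{k<N}\varphi_k\Big),$$

*where $C_2$ depends only on the constant $C_1$ of Theorem* 3.2.

*Proof.* The Moreau envelope $\Phi_1(y)=\min_w\{\Phi(w)+\frac12|w-y|^2\}$ has the gradient $y-Py$. Define $\gamma(t)\ge0$ by $\gamma^2=2(\Phi-\Phi_1)(x)$. The subgradient inequality gives $\gamma\le|\xi|$ almost everywhere. With $\zeta=x-Px\in\partial\Phi(Px)$, monotonicity gives $(\xi-\zeta,\zeta)\ge0$. Therefore

$$(\gamma^2)'=2(\xi-\zeta,f-\xi)\le2(\xi-\zeta,f)-2|\xi-\zeta|^2\le\tfrac12|f|^2.$$

Write $x_k=x(k)$ and $\gamma_k=\gamma(k)$, and let $h_k$ be the norm of $\xi$ in $L_2(k,k+1;H)$. Integrating from $t$ to $k+1$ and averaging over $t\in(k,k+1)$, we get

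$$\gamma_{k+1}^2\le h_k^2+\tfrac12\varphi_k^2,\qquad\text{hence}\quad\gamma_{k+1}\le l_k+2\varphi_k.\tag{6.2}$$

Since $2(\xi,x')=|f|^2-|\xi|^2-|x'|^2$, it follows that

$$2\Phi(x_{k+1})+l_k^2=2\Phi(x_k)+\varphi_k^2-h_k^2\le2\Phi_1(x_k)+\beta_k^2-\gamma_{k+1}^2,$$

where $\beta_k=\gamma_k+2\varphi_k$.

Let $d_k=|x_{k+1}-x_k|\le l_k$ and $e_k=|x_{k+1}-Px_k|$. Strong convexity of the problem defining $Px_k$ yields

$$2\Phi(x_{k+1})+d_k^2\ge2\Phi_1(x_k)+e_k^2.$$

Consequently $e_k^2+l_k^2-d_k^2\le\beta_k^2-\gamma_{k+1}^2=:r_k^2$, with $r_k\ge0$. Thus $e_k\le r_k$ and $l_k\le d_k+r_k$.

Put $\Lambda=\sum_{k<N}l_k$ and $F=\sum_{k<N}\varphi_k$. Theorem 3.2 and the bound $|x_N-x_0|\le2|x_0-x^\star|+\sum e_k$ give

$$\Lambda\le2C_1|x_0-x^\star|+(2C_1+1)\sum_{k<N}r_k.$$

From $r_k^2\le2\beta_k(\beta_k-\gamma_{k+1})$, the Cauchy–Schwarz inequality and (6.2) we obtain

$$\sum_{k<N}r_k\le\big(2(\Lambda+\gamma_0+4F)(\gamma_0+2F)\big)^{1/2}.$$

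Young's inequality and $\gamma_0^2\le2(\Phi(x_0)-\Phi(x^\star))$ complete the proof. □

By Lemma 2.5, the theorem covers $\Phi(u)=\frac12\int_\Omega|\nabla u|^2+j(u)$ in $L_2(\Omega)$, for a bounded Lipschitz domain and *any* proper, convex, lsc $j$ on $H^1(\Omega)$. So the autonomous heat equation with obstacles, unilateral boundary conditions or friction satisfies $\int_0^\infty\|u_t\|_{L_2}\,\mathrm dt<\infty$ whenever an equilibrium exists and the initial energy is finite.

In the next theorem the distance to a minimizer need not decrease. We use the trapping argument familiar from [19], with Theorem 6.1 in place of the Łojasiewicz–Simon inequality.

**Theorem 6.2.** *Let $\Phi$ be of Fredholm type, and let $x\in H^1_{\rm loc}([0,\infty);H)$ satisfy*

$$A(x)x'+\partial\Phi(x)\ni0,\qquad x(0)\in\operatorname{dom}\Phi.$$

*Assume that the trajectory has compact closure and that $A$ is a norm-continuous mapping from this closure into the bounded, self-adjoint, coercive operators on $H$. Then $\int_0^\infty|x'|\,\mathrm dt<\infty$, and $x(t)$ converges to a minimizer of $\Phi$.*

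*Proof.* On the closure of the trajectory, $\Phi$ is bounded below and $A$ is uniformly bounded and coercive. From $(\Phi\circ x)'=-(A(x)x',x')$ we see that the subgradient $-A(x)x'$ belongs to $L_2(0,\infty;H)$. Choose $t_n\to\infty$ along which it tends to 0 and $x(t_n)\to x^\star$. The subgradient inequality shows that $x^\star$ is a minimizer and that $\Phi(x(t_n))\to\Phi(x^\star)$.

From now on we use the scalar product $(A(x^\star)\,\cdot,\cdot)$. This multiplies subgradients by $A(x^\star)^{-1}$ and preserves the Fredholm type. The equation takes the form (6.1) with

$$f=\big(I-A(x^\star)^{-1}A(x)\big)x'.$$

Choose $\rho>0$ such that $|f|\le|x'|/(2C_2)$ while $|x-x^\star|\le\rho$. Then choose $n$ with

$$\mu:=|x(t_n)-x^\star|+\big(\Phi(x(t_n))-\Phi(x^\star)\big)^{1/2}<\frac{\rho}{1+2C_2}.$$

Let $t^\ast\le\infty$ be the first time after $t_n$ at which $|x-x^\star|=\rho$. Apply Theorem 6.1 from time $t_n$ on, with $f$ replaced by 0 after $t^\ast$. The corresponding solution coincides with $x$ up to $t^\ast$, and $\varphi_k\le l_k/(2C_2)$. Absorption gives $\int_{t_n}^{t^\ast}|x'|\,\mathrm dt\le2C_2\mu$. Thus $|x-x^\star|\le(1+2C_2)\mu<\rho$ up to $t^\ast$, and so $t^\ast=\infty$. □

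For unperturbed flows, Lemma 3.1 also covers degenerate ellipticity.

**Theorem 6.3.** *Let $x^\star$ minimize the proper, convex, lsc functional $\Phi$. Suppose that, for a finite dimensional subspace $Z\subset H$ and some $c,\alpha>0$,*

$$\operatorname{dist}(y-x^\star,Z)\le c\big(\Phi(y)-\Phi(x^\star)\big)^\alpha\quad\text{for all }y\in\operatorname{dom}\Phi.\tag{6.3}$$

*Then every solution of* (6.1) *with $f=0$ has finite length.*

*Proof.* Let $g(t)$ be the norm of the right derivative. For $y\in\operatorname{dom}\Phi$ we have

$$\frac{\mathrm d}{\mathrm dt}|x(t)-y|^2\le2\big(\Phi(y)-\Phi(x(t))\big).$$

For $y=x(s)$ and $t<s$, the right-hand side is at most $-2(s-t)g(s)^2$. Hence the points $z_k=x(2^k)$ form a self-contracted sequence, and $|x(t)-x(s)|\ge(s-t)g(s)$; see [12] for the discrete analogue. In particular, the length of $x$ on $[2^{k+1},2^{k+2}]$ is at most $2|z_{k+1}-z_k|$.

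For $y=x^\star$ we find that $x$ is bounded and that $\Phi(x(t))-\Phi(x^\star)\le|x_0-x^\star|^2/(2t)$. By (6.3), $\operatorname{dist}(z_l-z_k,Z)\le c'2^{-k\alpha}$ for $l>k$. Apply Lemma 3.1 to $z_0,\dots,z_N$ with $\mathcal C=Z$. The steps with $k\in\mathcal I$ have a sum bounded independently of $N$. By (3.1), the others satisfy $|z_{k+1}-z_k|\le2c'\varepsilon^{-1}2^{-k\alpha}$. So $\sum|z_{k+1}-z_k|<\infty$. Finally, the length on $[0,2]$ is finite because $x'\in L_2(0,2;H)$. □

By the inequalities of Clarkson and Poincaré, (6.3) holds for $\frac1p\int_\Omega|\nabla u|^p+j(u)$ in $L_2(\Omega)$ whenever a minimizer exists. Here $p\ge2$, $\Omega$ is a bounded Lipschitz domain, $j$ is proper, convex and lsc on $W^{1,p}(\Omega)$, $\alpha=1/p$, and $Z$ consists of the constants.

## 7. Concluding remarks

Theorem 4.2 characterizes the forms for which the prox-method has finite length under all convex constraints. It does not characterize the individual functionals with trajectories of finite length. For that version of Brezis' question, Section 6 supplies sufficient conditions only.

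The constant $C$ comes from a covering argument and is large. The thresholds in Section 5.1 show that a fixed relative accuracy suffices, but they are not practical values. No rate of convergence follows, and none can be expected in this generality, since every convex function of one variable occurs as a special case of (2.1).

The symmetry of $a$ enters through (3.5), where values of the energy are compared. We do not know what remains true for non-symmetric weakly coercive forms.

## References

[1] *H. Attouch, J. Bolte and B. F. Svaiter*: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. *137* (2013), 91–129.

[2] *J.-B. Baillon*: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. *28* (1978), 369–376.

[3] *H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal and J. D. Vanderwerff*: A new proximal point iteration that converges weakly but not in norm. Proc. Amer. Math. Soc. *133* (2005), 1829–1835.

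[4] *J. Bolte, A. Daniilidis, O. Ley and L. Mazet*: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. *362* (2010), 3319–3363; arXiv:0802.0826.

[5] *H. Brezis*: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam, 1973.

[6] *A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant*: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. *25* (2015), 1211–1239.

[7] *A. Daniilidis, R. Deville and E. Durand-Cartagena*: Metric and geometric relaxations of self-contracted curves. J. Optim. Theory Appl. *182* (2019), 81–109.

[8] *A. Daniilidis, O. Ley and S. Sabourau*: Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. J. Math. Pures Appl. *94* (2010), 183–199.

[9] *E. Durand-Cartagena and J. T. Tyson*: Metric spaces with small rough angles and the rectifiability of rough self-contracting curves. arXiv:2504.03362.

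[10] *G. Duvaut and J.-L. Lions*: Les inéquations en mécanique et en physique. Dunod, Paris, 1972.

[11] *R. Gárciga Otero, A. N. Iusem and B. F. Svaiter*: On the need for hybrid steps in hybrid proximal point methods. Oper. Res. Lett. *29* (2001), 217–220.

[12] *O. Güler*: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. *29* (1991), 403–419.

[13] *H. S. Hundal*: An alternating projection that does not converge in norm. Nonlinear Anal. *57* (2004), 35–61.

[14] *N. J. Kalton and P. Portal*: Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators. J. Aust. Math. Soc. *84* (2008), 345–365.

[15] *A. Kaplan and R. Tichatschke*: Prox-regularization and solution of ill-posed elliptic variational inequalities. Appl. Math. *42* (1997), 111–145.

[16] *P. Manselli and C. Pucci*: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata *38* (1991), 211–227.

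[17] *B. Martinet*: Régularisation d'inéquations variationnelles par approximations successives. RIRO *4* (1970), 154–159.

[18] *R. T. Rockafellar*: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. *14* (1976), 877–898.

[19] *L. Simon*: Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. Ann. of Math. *118* (1983), 525–571.

[20] *M. V. Solodov and B. F. Svaiter*: A hybrid projection-proximal point algorithm. J. Convex Anal. *6* (1999), 59–70.

[21] *E. Stepanov and Y. Teplitskaya*: Self-contracted curves have finite length. J. London Math. Soc. *96* (2017), 455–481.

[22] *V. Zolotov*: Sets with small angles in self-contracted curves. arXiv:1804.00234.
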